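\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs x}\newcommand{\bw}{\bs w}
\newcommand{\ba}{\bs a}\newcommand{\bal}{\bs\alpha}
\newcommand{\bA}{\bs A}\newcommand{\bB}{\bs B}
\newcommand{\bG}{\bs G}\newcommand{\bH}{\bs H}
\newcommand{\bM}{\bs M}\newcommand{\bN}{\bs N}
\newcommand{\bP}{\bs P}\newcommand{\bU}{\bs U}
\newcommand{\bV}{\bs V}\newcommand{\bX}{\bs X}
\newcommand{\bY}{\bs Y}\newcommand{\bZ}{\bs Z}
\newcommand{\cH}{\mathcal H}\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{Tr}

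\begin{document}
\title{Off-the-Grid Line Spectrum Recovery from $O(r\log n)$ Random Samples per Measurement Vector without Frequency Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble of $L$ signals of length $n$ that share $r$ continuous-valued frequencies can be completed from few of its entries. Li and Chi guarantee this for atomic norm minimization with an order of $r\log r\log n$ uniformly random samples per vector, provided that the frequencies are about $4/n$ apart and the signs are random. In this paper we remove both assumptions and lower the number of samples, under the same observation model. For arbitrary frequencies and coefficients, an order of $r\log(n/\delta)$ samples per vector gives exact recovery with probability at least $1-L\delta$. Whenever $r/\delta$ is at least a fixed power of $n$, this order is optimal among all decoders, including those that know the frequencies. Since the atomic norm can fail without separation, our decoder instead minimizes the nuclear norms of polynomially many windowed Hankel matrices, each by semidefinite programming. The main step is to exhibit $O(r^2)$ explicit windows such that, for every set of $r$ frequencies, one of them makes the Hankel matrix incoherent with a numerical constant.
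\end{abstract}

\section{Introduction}
In array processing and spectroscopy, one records $L$ signals of length $n$ that are built from the same $r$ complex sinusoids, and often only some of the entries are available. When the frequencies lie on the DFT grid, convex optimization recovers each signal from an order of $r\log n$ random samples, for any support and any amplitudes \cite{CRT}. Physical frequencies do not lie on a grid, and it is natural to ask for the same statement on the continuum.

The standard approach on the continuum is atomic norm minimization \cite{CFG,Tang}, which Li and Chi \cite{LiChi} and Yang and Xie \cite{YangXie} extended to multiple measurement vectors (MMV). The exact recovery guarantee of Li and Chi \cite[Theorem 2]{LiChi} is the following. Suppose that the frequencies are separated by $1/\lfloor (n-1)/4\rfloor$, and that the signs of the coefficients are independent and uniform on the unit circle. If a uniformly random set $\bar\Omega$ of entries is observed and
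\begin{equation}\label{old}
|\bar\Omega|\ge CL\max\Big\{\log^2\frac n\delta,\ r\log\frac r\delta\,\log\frac n\delta\Big\},
\end{equation}
then the ensemble is recovered with probability at least $1-L\delta$. They ask whether additional vectors allow the separation condition or \eqref{old} to be relaxed.

\subsection{Contributions and Comparisons to Related Work}
We show that, for every $L\ge1$,
\[
|\bar\Omega|\ge CLr\log\frac n\delta
\]
samples suffice, with no assumption on the frequencies or the coefficients (Theorem~\ref{thm:main}). The on-grid sample complexity therefore holds on the continuum. A coupon collector bound shows that it is optimal up to a constant when $r/\delta$ is at least a fixed power of $n$, for instance when $\delta=1/n$ (Theorem~\ref{thm:lower}). The decoder is based on semidefinite programming (SDP), but it is not the atomic norm program, for which the statement is false (Remark~\ref{rem:anm}).

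Later work on the atomic norm retains a separation condition. Poon, Keriven and Peyr\'e \cite{PKP} dispense with random signs for a single vector. Yang, Tang, Eldar and Xie \cite{YTEX} sample whole rows and assume separation and isotropic random phases. They need an order of $\max\{\log^2n,\ r\log r\,(1+L^{-1}\log n)\}$ samples per vector, which can be of smaller order than our bound only if $r=n^{o(1)}$.

Hankel matrix completion \cite{ChenChi} is the closest method to ours. Its guarantee requires an order of $\mu r\log^4n$ samples, where the incoherence parameter $\mu$ grows as the frequencies cluster. Xu et al.\ \cite{Xu} prove a worst-case guarantee for it without separation, which allows $O(n/r)$ entries to be missing. Wu et al.\ \cite{Wu} avoid incoherence by using Gaussian measurements, and their bound depends on a condition number. Following \cite{CKPS}, Cai et al.\ \cite{Cai} learn signals with no frequency gap from a nearly linear number of samples. Their algorithm chooses its own sampling times and returns an approximation, whereas we obtain exact recovery from uniformly random entries.

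Our main new ingredient is Theorem~\ref{thm:window}, which produces a short list of windows containing a good one for every frequency set. Row and column weights have been used before to complete coherent matrices \cite{CBSW} and Hankel matrices \cite{Bokaei}, and weighted leverage scores of sums of sinusoids are studied in \cite{EMM}. Weights that equalize the leverage scores of a \emph{known} subspace are given by Forster's theorem \cite{Forster}; here the subspace is unknown.

The proofs borrow several ideas. We use interpolation by singular weights as in \cite{BOC}, a variant of the divisible sandpile \cite{LP}, and the self-concordance of log-Laplace transforms \cite{BE}. The dual certificate follows the golfing scheme \cite{Gross} in the framework of \cite{ChenChi}, with a truncation in the spirit of \cite{LV} and the hyperbolic cosine estimate of \cite{Pinelis}. For unstructured matrix completion, guarantees with a single logarithm were recently obtained in \cite{Hariri,Yan}.

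\subsection{Paper Organization and Notations}
Section~\ref{sec:model} introduces the signal model and the windows. Section~\ref{sec:rec} gives the decoder, its guarantee and the lower bound, and Section~\ref{sec:con} concludes. The proofs are in the Appendix. We write $j=\sqrt{-1}$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The letters $C,c$ denote positive numerical constants that may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Throughout, $n\ge3$ and $0<\delta<1$.

\section{Signal Model with MMV and its Windowed Hankel Matrices}\label{sec:model}
\subsection{Signal Model with MMV}
The ensemble $\bX^\star=[\bx_1^\star,\ldots,\bx_L^\star]\in\mathbb C^{n\times L}$ has entries
\begin{equation}\label{model}
X^\star_{t,l}=\sum_{k=1}^r c_{k,l}\,e^{j2\pi f_kt},\qquad t=0,\ldots,n-1.
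\end{equation}
The distinct frequencies $f_k\in[0,1)$ and the coefficients $c_{k,l}\in\mathbb C$ are arbitrary. We observe the entries in a set $\bar\Omega$, drawn uniformly among the subsets of $\{0,\ldots,n-1\}\times\{1,\ldots,L\}$ of a given size. The average number of samples per vector is $m=|\bar\Omega|/L$.

\subsection{Windowed Hankel Matrices}
Let $d=\lfloor(n+1)/2\rfloor$. For a window $\bw\in(0,\infty)^d$ and a vector $\bx\in\mathbb C^{2d-1}$, define
\[
\cH_{\bw}(\bx)=\big[w_uw_v\,x_{u+v}\big]_{u,v=0}^{d-1}.
\]
For a signal in \eqref{model}, the column space of this symmetric matrix lies in the span of the $r$ vectors $(w_ue^{j2\pi f_ku})_u$. The leverage scores of that span are
\[
\tau_{\bw}(u)=\max\bigg\{\frac{|w_uh_u|^2}{\sum_{v=0}^{d-1}|w_vh_v|^2}\ :\ h_v=\sum_{k=1}^rc_ke^{j2\pi f_kv},\ \bs h\ne\bs0\bigg\}.
\]
For $r\le d$ they sum to $r$, so their maximum is at least $r/d$. With a constant window the maximum can be much larger. Clustered sinusoids approximate all polynomials of degree less than $r$, whose scores at the two ends are of order $r^2/d$ when $r\le\sqrt d$.

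Our windows mix tapers at dyadic scales. Fix an integer $K\ge1$. For $\bal=(\alpha_0,\ldots,\alpha_K)\ge\bs0$, put
\begin{equation}\label{Psi}
\psi_s(y)=|y|-2^s\log\big(1+2^{-s}|y|\big),\qquad
\Psi_{\bal}=\frac14\Big(\psi_0+\psi_K+\sum_{s=0}^K\alpha_s\psi_s\Big).
\end{equation}
Let $\cW_K$ consist of the windows
\begin{equation}\label{window}
w_u=\bigg(\int_{\mathbb R}\exp\Big(\frac{2u-d+1}{d}\,y-\Psi_{\bs b/(K+1)}(y)\Big)\,\mathrm dy\bigg)^{-1/2},
\end{equation}
where $\bs b=(b_0,\ldots,b_K)$ ranges over the vectors of positive integers with sum $2(K+1)$. There are at most $\binom{2K+1}{K}\le4^K$ such windows. In \eqref{window} we have $\Psi(y)\le|y|$ and $\Psi(y)/|y|\to1$ as $|y|\to\infty$. Hence the integral is finite exactly when $-\frac12<u<d-\frac12$.

The following theorem is proved in Appendix~\ref{app:window}.

\begin{theorem}\label{thm:window}
There are numerical constants $C_1,C_2$ with the following property. If $C_1r\le2^K\le d$, then for every set of $r$ frequencies there is a window $\bw\in\cW_K$ such that
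\[
\max_{0\le u<d}\tau_{\bw}(u)\le C_2\,\frac rd .
\]
\end{theorem}

For the smallest admissible $K$, the list has $O(r^2)$ members. The good window depends only on the frequencies, so it serves all $L$ vectors.

\section{Windowed Nuclear Norm Minimization with MMV Model}\label{sec:rec}
\subsection{Exact Recovery from Partial Observations}
For a vector $\bx^\star\in\mathbb C^{2d-1}$ observed on a set $\Omega$, consider
\begin{equation}\label{prog}
\min_{\bx}\ \|\cH_{\bw}(\bx)\|_*\quad\text{s.t.}\quad\bx_\Omega=\bx^\star_\Omega .
\end{equation}
This is equivalent to the SDP
\[
\min_{\bx,\bs W_1,\bs W_2}\ \tfrac12\trace(\bs W_1)+\tfrac12\trace(\bs W_2)\quad\text{s.t.}\quad
\begin{bmatrix}\bs W_1&\cH_{\bw}(\bx)\\ \cH_{\bw}(\bx)^*&\bs W_2\end{bmatrix}\succeq\bs0,\quad \bx_\Omega=\bx^\star_\Omega.
\]
It succeeds once the sampling rate exceeds the leverage scores by one logarithmic factor, as we prove in Appendix~\ref{app:cert}.

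\begin{prop}\label{prop:cert}
Let $\bw\in\cW_K$, and let $\cH_{\bw}(\bx^\star)=\bU\bs\Sigma\bV^*$ be a compact singular value decomposition in which every row of $\bU$ and $\bV$ has squared norm at most $\beta$. Let $\Omega$ contain each index independently with probability $p\ge C\beta\log(n/\delta)$. Then $\bx^\star$ is the unique solution of \eqref{prog} with probability at least $1-\delta$.
\end{prop}

It remains to identify a good window from the data. Define the \emph{order} of a vector $\bx$ as the least $\varrho\ge0$ for which a recurrence $\sum_{i=0}^{\varrho}a_ix_{t+i}=0$ with $a_0a_\varrho\ne0$ holds along the whole vector. The order can be computed by linear algebra. Each signal in \eqref{model} has order at most $r$, as the coefficients of $\prod_k(z-e^{j2\pi f_k})$ show.

The decoder takes $K=\lfloor\log_2(m/2)\rfloor$ and splits $\bar\Omega$ at random into a fitting set of size $\lceil|\bar\Omega|/2\rceil$ and a checking set. It then treats the first $2d-1$ entries of each vector as follows.
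\begin{enumerate}
\item For every $\bw\in\cW_K$, compute a solution of \eqref{prog} from the fitting samples only.
\item Among the solutions that agree with the checking samples, return one of least order.
\end{enumerate}
When $n$ is even, the last entry is filled in by the recurrence of the returned vector. The decoder solves at most $m^2/4$ SDPs per vector and does not need to know $r$. If $r$ is known, one may take the smallest $K$ allowed in Theorem~\ref{thm:window}, which leaves $O(r^2)$ SDPs.

Our main result, proved in Appendix~\ref{app:main}, is the following.

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ such that, for every ensemble $\bX^\star$ of the form \eqref{model}, the condition
\begin{equation}\label{new}
|\bar\Omega|\ge CLr\log\frac n\delta
\end{equation}
ensures that the decoder returns $\bX^\star$ with probability at least $1-L\delta$.
\end{theorem}

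Once $\bX^\star$ is known, Prony's method gives its frequencies and coefficients exactly.

\begin{remark}[A single program]
The fixed window with $\bs b=(2,\ldots,2)$ satisfies $\max_u\tau_{\bw}(u)\lesssim(K+1)r/d$ for all frequency sets. This follows from Lemmas~\ref{lem:sweep} and \ref{lem:interp} below with $\alpha_s=1/(K+1)$. For the smallest admissible $K$, one SDP per vector therefore suffices with an order of $r\log(2r)\log(n/\delta)$ samples per vector. This is still within \eqref{old}, and it needs neither separation nor random signs.
\end{remark}

\begin{remark}[Connection to the atomic norm]\label{rem:anm}
The atomic norm is known to require separation \cite{Xu}. For a short example in our model, let $a=(n-1)/2$, let the first vector be $x_t=\sin(\vartheta(t-a))$ with $\vartheta>0$, and let the other vectors vanish. Normalize the atoms to have entries of modulus one, so that $\|\bx\|_{\mathcal A}\ge|x_0|=|\sin(a\vartheta)|$. If $P(\xi)=\sum_{t=1}^{n-2}\bar y_te^{j\xi(t-a)}$ is bounded by one, Bernstein's inequality gives
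\[
|\langle\bx,\bs y\rangle|=\tfrac12|P(\vartheta)-P(-\vartheta)|\le(a-1)\vartheta .
\]
By duality, some vector that agrees with $\bx$ on $1,\ldots,n-2$ has atomic norm at most $(a-1)\vartheta$. For small $\vartheta$ this is less than $\sin(a\vartheta)$. Thus the program of \cite{LiChi} fails, for every $L$, whenever the two end entries of $\bx$ are unobserved.
\end{remark}

\subsection{A Lower Bound for All Decoders}
The next bound adapts the Dirac comb argument of \cite{CRT} to the MMV model. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $2\le r\le n$ and $L\delta\le1/2$. Let $f_k=(k-1)/r$, and let the $c_{k,l}$ be i.i.d.\ $\mathcal{CN}(0,1)$. If a decoder, which may know the frequencies, returns $\bX^\star$ with probability at least $1-L\delta$, then
\[
|\bar\Omega|\ge\min\Big\{\frac{nL}4,\ \frac{Lr}8\log\frac r{2\delta}\Big\}.
\]
\end{theorem}

Hence \eqref{new} has the optimal order when $r/\delta\ge n^{\epsilon}$ for a fixed $\epsilon>0$. Since $\delta\le1/(2L)$, this includes all ensembles with $rL\ge n^\epsilon$. For $r\le\lfloor(n-1)/4\rfloor$, the example satisfies the separation and sign assumptions of \cite{LiChi}. In this regime, those assumptions do not reduce the worst-case number of samples by more than a constant factor.

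\section{Conclusion and Future Work}\label{sec:con}
We have shown that an order of $r\log(n/\delta)$ uniformly random samples per vector suffices to recover any spectrally-sparse ensemble by SDP, however close its frequencies are. Like \cite[Theorem 2]{LiChi}, the guarantee concerns a fixed ensemble, noiseless data and exact solutions of the programs. We have not optimized the constants, and we make no claim about numerical conditioning, since the windows are very small near their ends.

A version of the selection step that tolerates noise would be desirable. It also remains to close the gap between $\log(n/\delta)$ and $\log(r/\delta)$ when $r/\delta=n^{o(1)}$, where a program that couples the vectors may help.

\appendix
\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}
We work on the cylinder $\mathbb X=\mathbb C/2\pi d\mathbb Z$ with coordinate $z=\xi+jy$ and area measure. Put $e_u(z)=\exp(-juz/d)$ for $u\in\mathbb Z$, and $z_k=-2\pi df_k$. Then
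\[
e_u(z_k)=e^{j2\pi f_ku},\qquad |e_u(z)|^2=e^{2uy/d}.
\]
Let $\cS=\{\bal\ge\bs0:\sum_{s=0}^K\alpha_s=1\}$. We need three known results.

\begin{lemma}[{\cite[Theorem 2.2.1$'$]{Hor}}]\label{lem:hor}
Let $\phi$ be subharmonic on an open subset of $\mathbb C$, with $\nabla^2\phi\ge\varkappa$ in distributions for a positive continuous function $\varkappa$. If $g\in L^2_{\rm loc}$ and the right side below is finite, there is $\eta$ with $\bar\partial\eta=g$ and
\[
\int|\eta|^2e^{-\phi}\le4\int|g|^2e^{-\phi}/\varkappa .
\]
\end{lemma}
The same holds on $\mathbb X$. Indeed, $\zeta=e_1(z)$ maps $\mathbb X$ conformally onto $\mathbb C\setminus\{0\}$, the ratio $|g|^2/\varkappa$ is invariant, and the Jacobian only adds a harmonic function to $\phi$.

\begin{lemma}[{\cite{CW}}, polynomials of degree one]\label{lem:lc}
If a real random variable $Y$ has a log-concave density, then $\E|Y-\E Y|^3\lesssim(\operatorname{Var}Y)^{3/2}$, and $\PP(|Y|\le a)\lesssim a/\E|Y|$ for all $a>0$.
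\end{lemma}

\begin{lemma}[{\cite{KKM}}]\label{lem:kkm}
Let $F_0,\ldots,F_K\subset\cS$ be closed. If every $\bal\in\cS$ belongs to some $F_s$ with $\alpha_s>0$, then $\bigcap_sF_s\ne\emptyset$.
\end{lemma}

\emph{Step 1: a potential with poles at the frequencies.}
Call $\{|y|<1\}$ level $0$, and $\{2^{i-1}\le|y|<2^i\}$ level $i\ge1$. For each $i\le K$, partition the circle $\mathbb R/2\pi d\mathbb Z$ into arcs of lengths in $[2^i,2^{i+1}]$. This partitions level $i$ into \emph{cells}. For a cell $Q$ of level $i=i(Q)$, put
\[
\rho_Q=2^i/10,\qquad Q^+=\{z:\dist(z,Q)\le2\rho_Q\}.
\]
On $Q^+$ we have $|y|<2^{i+1}$, and also $|y|\ge2^{i-2}$ if $i\ge1$. Thus each $Q^+$ meets $O(1)$ cells, whose levels differ from $i$ by at most one, and each point lies in $O(1)$ of the sets $Q^+$. Since $\psi_s''(y)=2^s/(2^s+|y|)^2$,
\begin{equation}\label{doubling}
1\le\frac{\Psi_{\bal}''(y)}{\Psi_{\bal}''(y')}\le\Big(\frac{1+|y'|}{1+|y|}\Big)^2\qquad\text{for }|y|\le|y'|.
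\end{equation}
In particular, $\Psi''_{\bal}(y)\asymp\Psi_{\bal}''(2^i)$ on $Q^+$.

\begin{lemma}\label{lem:sweep}
Let $C_1r\le2^K\le d$ with $C_1$ large enough. For each $\bal\in\cS$, there are a set $\cO$ of cells whose union contains all the $z_k$, and a continuous function $G:\mathbb X\to[-\infty,0]$, such that:
\begin{enumerate}
\item[(a)] $G-\log|z-z_k|^2$ is bounded near each $z_k$, and $G(z)=0$ if $\dist(z,Q)>\rho_Q$ for all $Q\in\cO$;
\item[(b)] $\nabla^2G\ge-\Psi_{\bal}''/2$ in distributions;
\item[(c)] $\sum_{s=0}^K\alpha_sT_s(\bal)\le C_3r$ for a numerical constant $C_3$, where
\[
T_s(\bal)=\sum_{Q\in\cO}2^{i(Q)}\,2^{-|i(Q)-s|}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma(a)=\log a^2+1-a^2$ for $0\le a<1$, and $\Gamma(a)=0$ for $a\ge1$. Then $\Gamma\le0$ and $\Gamma(1)=\Gamma'(1)=0$. The Laplacian of $z\mapsto\Gamma(|z-z'|/\rho)$ is therefore $4\pi$ times the difference between the unit mass at $z'$ and the uniform distribution on the disc of radius $\rho$ about $z'$.

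Let $\mu_0$ be the sum of the unit masses at the $z_k$, and start from $\mu=\mu_0$ and $G=0$. To \emph{sweep} a part $\nu$ of $\mu$ carried by a cell $Q$, we replace $\nu$ by its convolution with the uniform distribution on the disc of radius $\rho_Q$, and add $\int\Gamma(|z-z'|/\rho_Q)\,\mathrm d\nu(z')$ to $G$. This preserves the total mass $r$, the inequality $G\le0$, and the identity
\begin{equation}\label{lap}
\nabla^2G=4\pi(\mu_0-\mu).
\end{equation}

Give a cell $Q$ of level $i$ the capacity $c_Q=\varepsilon4^i\Psi''_{\bal}(2^i)$, where the numerical constant $\varepsilon\le1$ is fixed below. As long as some cell has $\mu(Q)>2c_Q$, sweep the measure $\frac12\mu|_Q$.

This process stops. At level $K$, the term $\psi_K/4$ in \eqref{Psi} gives $c_Q\ge\varepsilon2^K/16\ge r$ if $C_1\ge16/\varepsilon$. Such cells are never swept, so $\mu$ stays in $\{|y|<2^K\}$ and $\int y^2\,\mathrm d\mu$ stays bounded. Each sweep increases this integral by at least $\min_Qc_Q\rho_Q^2/4>0$.

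Let $\cO$ be the set of cells with positive mass when the process stops. A swept cell retains mass greater than $c_Q$, so the capacities of the swept cells sum to at most $r$. Every cell of $\cO$ either meets $Q^+$ for a swept cell $Q$, or contains some $z_k$. There are at most $r$ cells of the second kind, each of capacity at most one. By \eqref{doubling}, it follows that $\sum_{Q\in\cO}c_Q\lesssim r$. Since $\psi_s''(2^i)\ge2^{-i}2^{-|i-s|}/4$, we also have
\[
c_Q\ge\frac\varepsilon{16}\sum_s\alpha_s\,2^{i(Q)}2^{-|i(Q)-s|},
\]
and (c) follows.

Finally, sweep $\mu|_Q$ once for all $Q\in\cO$ simultaneously. The resulting measure has density at most
\[
\sum_{Q:\,z\in Q^+}\frac{2c_Q}{\pi\rho_Q^2}\le C\varepsilon\,\Psi_{\bal}''(y),
\]
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $4\pi C\varepsilon\le1/2$. Then \eqref{lap} gives (b). As the density is bounded, \eqref{lap} also gives the continuity of $G$ and its behavior near each $z_k$. Only mass in cells of $\cO$ was ever swept, which gives the rest of (a).
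\end{proof}

From now on, fix one such pair $(\cO,G)$ for each $\bal\in\cS$.

\emph{Step 2: from the potential to the leverage scores.}

\begin{lemma}\label{lem:interp}
Let $\bw$ be the window \eqref{window} with parameter $\bs b$. For each $u\in\{0,\ldots,d-1\}$ there is $s\in\{0,\ldots,K\}$ such that
\[
\tau_{\bw}(u)\lesssim T_s(\bal)/d
\]
for every $\bal\in\cS$ with $\bal\le\bs b/(K+1)$ entrywise.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_{\bs b/(K+1)}$ and $\phi_0(y)=\Psi(y)+(d-1)y/d$. By \eqref{window}, $w_u^2e^{2uy/d-\phi_0(y)}$ is a log-concave probability density. Let $Y$ have this density. Let $s$ be the largest integer in $[0,K]$ with $2^s\le\E|Y|$, or $s=0$ if there is none. For a cell $Q$ of level $i$, let $I_Q$ be the projection of $Q^+$ on the $y$-axis. Then
\begin{equation}\label{levelprob}
\PP(Y\in I_Q)\lesssim2^{-|i-s|}.
\end{equation}
For $i<s$ this follows from Lemma~\ref{lem:lc}. For $i>s$ it follows from Markov's inequality, because then $\E|Y|<2^{s+1}$.

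Take the pair $(\cO,G)$ of $\bal$, and define the Lipschitz cutoff
\[
\chi(z)=\max_{Q\in\cO}\min\big\{1,\,(2-\dist(z,Q)/\rho_Q)_+\big\}.
\]
It equals one near each $z_k$, vanishes outside $D=\bigcup_{Q\in\cO}Q^+$, and satisfies $|\nabla\chi|\lesssim1/(1+|y|)$ almost everywhere. By (a), $G=0$ at almost every point where $\nabla\chi\ne0$. Since $\Psi''_{\bal}\le\Psi''$, property (b) and the term $\psi_0/4$ in \eqref{Psi} give
\[
\nabla^2(\phi_0+G)\ge\frac{\Psi''}2\ge\frac1{8(1+|y|)^2}.
\]
Lemma~\ref{lem:hor} now provides $\eta$ with $\bar\partial\eta=e_u\bar\partial\chi$ and
\[
\int_{\mathbb X}|\eta|^2e^{-\phi_0-G}\lesssim\int_D|e_u|^2e^{-\phi_0}.
\]

The function $F=\chi e_u-\eta$ is holomorphic on $\mathbb X$. Near $z_k$, the function $\eta=e_u-F$ is holomorphic and $|\eta|^2/|z-z_k|^2$ is integrable. Hence $F(z_k)=e_u(z_k)$. The horizontal sections of $Q^+$ have length at most $3\cdot2^{i(Q)}$. Using $G\le0$ and \eqref{levelprob}, we obtain
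\begin{equation}\label{Fnorm}
w_u^2\int_{\mathbb X}|F|^2e^{-\phi_0}\lesssim w_u^2\int_D|e_u|^2e^{-\phi_0}\lesssim\sum_{Q\in\cO}2^{i(Q)}\,\PP(Y\in I_Q)\lesssim T_s(\bal).
\end{equation}

Expand $F=\sum_{v\in\mathbb Z}a_ve_v$ in its Laurent series, and apply Parseval's identity on each horizontal circle. The integral in \eqref{window} diverges for integers outside $\{0,\ldots,d-1\}$, so those coefficients vanish, and
\[
\int_{\mathbb X}|F|^2e^{-\phi_0}=2\pi d\sum_{v=0}^{d-1}|a_v|^2/w_v^2 .
\]
If $h_v=\sum_kc_ke^{j2\pi f_kv}$, then $h_u=\sum_kc_kF(z_k)=\sum_va_vh_v$. The Cauchy--Schwarz inequality and \eqref{Fnorm} give $|w_uh_u|^2\lesssim d^{-1}T_s(\bal)\sum_v|w_vh_v|^2$.
\end{proof}

\emph{Step 3: balancing the scales.}
Let $F_s$ be the closure of $\{\bal\in\cS:T_s(\bal)\le C_3r\}$. By Lemma~\ref{lem:sweep}(c), every $\bal\in\cS$ lies in some $F_s$ with $\alpha_s>0$. Lemma~\ref{lem:kkm} gives a point $\bal^\star\in\bigcap_sF_s$.

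The integers $\lfloor(K+1)\alpha_s^\star\rfloor+1$ sum to at most $2(K+1)$. Increase them if necessary to obtain a vector $\bs b$ with sum $2(K+1)$. Then $\bal^\star<\bs b/(K+1)$ strictly in every entry. For each $s$, we can therefore find $\bal\in\cS$ close to $\bal^\star$ with $\bal\le\bs b/(K+1)$ and $T_s(\bal)\le C_3r$. Lemma~\ref{lem:interp} allows $\bal$ to depend on $u$, so the window with parameter $\bs b$ satisfies $\tau_{\bw}(u)\lesssim r/d$ for every $u$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cert}}\label{app:cert}
For $0\le t\le2d-2$, let $\bG_t$ be the image of the $t$th coordinate vector under $\cH_{\bw}$, scaled to unit Frobenius norm. These matrices are real, symmetric and orthonormal. Let $g_t(u)\ge0$ be the $(u,t-u)$ entry of $\bG_t$, or zero if there is no such entry. Then $\bG_t^2$ is diagonal with entries $g_t(u)^2$, and $\gamma_t:=\|\bG_t\|=\max_ug_t(u)$.

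\emph{Step 1: the shape of the antidiagonals.}

\begin{lemma}\label{lem:shape}
For all $t$ and $u$,
\[
\gamma_t\sum_vg_t(v)\lesssim1,\qquad\sum_v\max_{t'}g_{t'}(u)g_{t'}(v)\lesssim1 .
\]
\end{lemma}
\begin{proof}
For real $u\in(-\frac12,d-\frac12)$, let $\varphi(u)$ be the logarithm of the integral in \eqref{window}. Its second and third derivatives are the variance and the third central moment of a log-concave random variable. By Lemma~\ref{lem:lc}, $|\varphi'''|\lesssim(\varphi'')^{3/2}$. Hence $\omega=(\varphi'')^{-1/2}$ is $\kappa$-Lipschitz for a numerical constant $\kappa\ge1$. Since $\Psi(y)\le|y|$, the function $\varphi$ tends to infinity at both endpoints. This forces $\omega$ to tend to zero there, so $\omega(u)/\kappa$ is at most the distance from $u$ to the endpoints.

Put $\sigma=1+\omega$ and $\sigma_t=\sigma(t/2)$. For fixed $t$, the function
\[
E(a)=\tfrac12\big(\varphi(t/2+a)+\varphi(t/2-a)\big)
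\]
is even and convex. Let $a_0\in\{0,\frac12\}$ be the distance from $t/2$ to the integers. For $u$ on the $t$th antidiagonal and $a=|u-t/2|$,
\begin{equation}\label{taylor}
\log\frac{\gamma_t}{g_t(u)}=E(a)-E(a_0)\ge\int_{a_0}^a(a-\xi)E''(\xi)\,\mathrm d\xi .
\end{equation}

Every integer within $\omega(t/2)/(2\kappa)$ of $t/2$ lies on this antidiagonal. On that range $E''\le4/\omega(t/2)^2$, so $E(a)-E(a_0)\le1/2$. As $\sum_ug_t(u)^2=1$, we conclude that $\gamma_t^2\lesssim1/\sigma_t$.

We next bound the integral in \eqref{taylor} in two ways. First, $E''(\xi)\ge(\sigma_t+\kappa\xi)^{-2}$. When $a\ge2\sigma_t$, the range $\sigma_t/2\le\xi\le\sigma_t$ contributes at least $ca/\sigma_t$. Thus, for all $a$,
\[
g_t(u)/\gamma_t\lesssim e^{-ca/\sigma_t}\lesssim\sigma_t/\sigma(u),
\]
where the last step uses $\sigma(u)\le\sigma_t+\kappa a$. Second, $E''(\xi)\ge\frac12(\sigma(u)+\kappa(a-\xi))^{-2}$. With $b=\kappa(a-a_0)/\sigma(u)$, the integral is at least $(\log(1+b)-1)/(2\kappa^2)$. Since $\sigma_t/\sigma(u)\le1+b+\kappa/2$, this gives
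\[
g_t(u)/\gamma_t\lesssim(\sigma(u)/\sigma_t)^c .
\]
Taking a geometric mean of these bounds,
\[
g_t(u)\lesssim\sigma_t^{-1/2}\exp\Big(-c\,\frac{|u-t/2|}{\sigma_t}-c\,\Big|\log\frac{\sigma_t}{\sigma(u)}\Big|\Big).
\]

The first claim follows by summation, since $\sigma_t\ge1$. For the second, group the values of $t$ according to $2^i\le\sigma_t<2^{i+1}$, and use $|u-v|\le|u-t/2|+|v-t/2|$:
\[
\sum_v\max_tg_t(u)g_t(v)\lesssim\sum_{i\ge0}e^{-c|\log(2^i/\sigma(u))|}\sum_v2^{-i}e^{-c|u-v|/2^{i+1}}\lesssim1 .\qedhere
\]
\end{proof}

We use this lemma as follows. Let $\bZ=\bU\bA^*+\bB\bV^*$, where all rows of $\bA$ and $\bB$ have norm at most one, and let $\zeta_t=\trace(\bG_t\bZ)$. Then, for all $t$ and $u$,
\begin{equation}\label{two}
\gamma_t|\zeta_t|\lesssim\sqrt\beta,\qquad\sum_{t'}g_{t'}(u)^2|\zeta_{t'}|^2\lesssim1 .
\end{equation}
The first bound holds because $|Z_{uv}|\le2\sqrt\beta$. For the second, let $\bs W$ be any matrix whose rows have norm at most one. The Cauchy--Schwarz inequality and Lemma~\ref{lem:shape} give
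\begin{align*}
\sum_tg_t(u)^2|\trace(\bG_t\bs W)|^2
&\le\sum_tg_t(u)^2\Big(\sum_vg_t(v)\Big)\sum_vg_t(v)|W_{v,t-v}|^2\\
&\lesssim\sum_v\sum_tg_t(u)g_t(v)|W_{v,t-v}|^2\lesssim1.
\end{align*}
Apply this to $\bB\bV^*$ and, by the symmetry of $\bG_t$, to $(\bU\bA^*)^T$.

\emph{Step 2: a truncated golfing scheme.}
We may assume $\bx^\star\ne\bs0$. Then $\beta\ge1/d$, so the hypothesis on $p$ implies $p\ge1/n$ and $n\ge6$. It is enough to prove the result with failure probability $3\delta$. Put
\[
\lambda=\log(n/\delta),\qquad R=\lceil10\lambda\rceil,\qquad\theta=\sqrt\beta/\lambda\le1 .
\]
Write $\Omega$ as the union of independent sets $\Omega_1,\ldots,\Omega_R$, each containing every index independently with probability $q$, where $(1-q)^R=1-p$. Then $q\ge p/R$. By taking the constant in the proposition large, we can make $\beta/q$ smaller than any prescribed numerical constant.

Let $\bP=\bU\bU^*$, and let $T$ be the space of matrices $\bU\bA^*+\bB\bV^*$. The orthogonal projection onto $T$ is $\cP_T\bM=\bP\bM+(\bs I-\bP)\bM\bV\bV^*$.

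Start from $\bA_0=\bs0$ and $\bB_0=\bU/\theta$. In round $k=1,\ldots,R$, obtain $\bA_k',\bB_k'$ from $\bA_{k-1},\bB_{k-1}$ by replacing each row $\ba$ with $\ba/\max\{1,\|\ba\|\}$. Set
\begin{gather*}
\bZ_k'=\bU(\bA_k')^*+\bB_k'\bV^*,\qquad \zeta_{k,t}=\trace(\bG_t\bZ_k'),\\
\epsilon_{k,t}=1-q^{-1}\bs1\{t\in\Omega_k\},\qquad\bM_k=\sum_t\epsilon_{k,t}\zeta_{k,t}\bG_t,\\
\bA_k=\bA_{k-1}-\bA_k'+\bM_k^*\bU,\qquad\bB_k=\bB_{k-1}-\bB_k'+(\bs I-\bP)\bM_k\bV .
\end{gather*}
The $\epsilon_{k,t}$ are independent and centered, with $|\epsilon_{k,t}|\le1/q$ and $\E\epsilon_{k,t}^2\le1/q$. Because of the truncation, \eqref{two} holds surely in every round.

The residuals $\bZ_k=\bU\bA_k^*+\bB_k\bV^*$ satisfy $\bZ_k=\bZ_{k-1}-\cP_T(\bZ_k'-\bM_k)$. Define $\bY=\theta\sum_k(\bZ_k'-\bM_k)$ and $\bN=\sum_k\bM_k$. Then
\begin{equation}\label{Y}
\trace(\bG_t\bY)=0\ \ (t\notin\Omega),\qquad\cP_T\bY=\bU\bV^*-\theta\bZ_R,\qquad\cP_{T^\perp}\bY=-\theta\,\cP_{T^\perp}\bN .
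\end{equation}

\emph{Step 3: decay of the residual.}
Let $\Phi_k=\sum(\cosh\|\ba\|-1)$, where the sum is over the $2d$ rows $\ba$ of $\bA_k$ and $\bB_k$. Since $\cosh a-1\ge a^2/2$, both $\|\bZ_k\|_F^2$ and $\|\bZ'_{k+1}\|_F^2$ are at most $4\Phi_k$.

Condition on the rounds before round $k$. A row $\ba$ becomes $\tilde\ba+\sum_t\bs\xi_t$, where $\|\tilde\ba\|=(\|\ba\|-1)_+$ and the $\bs\xi_t$ are independent and centered. Here $\bs\xi_t$ is the corresponding row of $\epsilon_{k,t}\bar\zeta_{k,t}\bG_t\bU$ or of $\epsilon_{k,t}\zeta_{k,t}(\bs I-\bP)\bG_t\bV$.

Row $u$ of $\bG_t\bU$ or $\bG_t\bV$ has squared norm at most $\beta g_t(u)^2$. Row $u$ of $\bP\bG_t\bV$ has squared norm at most $\sum_v|P_{uv}|^2g_t(v)^2$, and $\sum_v|P_{uv}|^2\le\beta$. By \eqref{two},
\[
\|\bs\xi_t\|\le C\beta/q\le1,\qquad\upsilon:=\sum_t\E\|\bs\xi_t\|^2\le C\beta/q\le1/10 .
\]
Moreover, $\|\bG_t\bU\|_F^2$ and $\|\bG_t\bV\|_F^2$ are at most $\beta$. The sum of $\upsilon$ over all rows is therefore at most $2\beta\|\bZ_k'\|_F^2/q\le8\beta\Phi_{k-1}/q$.

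The Hessian of $\ba\mapsto\cosh\|\ba\|$ has norm at most $\cosh\|\ba\|$, and $\cosh\|\ba+\bs\xi\|\le e^{\|\bs\xi\|}\cosh\|\ba\|$. For a centered $\bs\xi$ with $\|\bs\xi\|\le1$, Taylor's formula thus gives
\[
\E\cosh\|\ba+\bs\xi\|\le(1+\E\|\bs\xi\|^2)\cosh\|\ba\|.
\]
The identity $\cosh a-1=2\sinh^2(a/2)$ gives $\cosh\|\tilde\ba\|-1\le e^{-1}(\cosh\|\ba\|-1)$. Adding the $\bs\xi_t$ one at a time, we find
\[
\E\Big[\cosh\Big\|\tilde\ba+\sum_t\bs\xi_t\Big\|-1\Big]\le e^{\upsilon}\cosh\|\tilde\ba\|-1\le e^{-0.9}(\cosh\|\ba\|-1)+2\upsilon .
\]
Summing over the rows yields $\E\Phi_k\le(e^{-0.9}+16\beta/q)\E\Phi_{k-1}\le\frac12\E\Phi_{k-1}$.

The rows of $\bB_0$ have norm at most $\lambda$, so $\Phi_0\le de^\lambda\le e^{2\lambda}$ and $\E\Phi_R\le e^{-4\lambda}$. By Markov's inequality, with probability at least $1-\delta$ we have $\Phi_R\le n^{-4}$, and then
\begin{equation}\label{res}
\theta\|\bZ_R\|_F\le2n^{-2}.
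\end{equation}

\emph{Step 4: two spectral norm bounds.}
We use the matrix Freedman inequality.

\begin{lemma}[{\cite[Corollary 1.3]{Tropp}}]\label{lem:freed}
Let $\bs S$ be a finite sum of $d'\times d'$ martingale differences $\bs D_i$ with $\|\bs D_i\|\le B$. Suppose that $\sum_i\E_{i-1}\bs D_i\bs D_i^*$ and $\sum_i\E_{i-1}\bs D_i^*\bs D_i$ have norm at most $V$ almost surely. Then
\[
\PP(\|\bs S\|\ge a)\le2d'\exp\big(-a^2/(2V+2Ba/3)\big).
\]
\end{lemma}

Order the terms $\epsilon_{k,t}\zeta_{k,t}\bG_t$ of $\bN$ lexicographically. By \eqref{two}, the lemma applies with $B\lesssim\sqrt\beta/q$ and $V\lesssim R/q$. With probability at least $1-\delta$,
\begin{equation}\label{op}
\theta\|\bN\|\le C\theta\big(\sqrt{R\lambda/q}+\lambda\sqrt\beta/q\big)\le C\big(\sqrt{\beta/q}+\beta/q\big)\le\tfrac12 .
\end{equation}

Let $\cG$ and $\cG_\Omega$ be the orthogonal projections onto the span of all $\bG_t$ and of those with $t\in\Omega$, and let $\cG^\perp$ be the projection complementary to $\cG$. The operator $\cP_T(p^{-1}\cG_\Omega-\cG)\cP_T$ is a sum of independent centered rank-one terms, and $\|\cP_T\bG_t\|_F^2\le2\beta$. Lemma~\ref{lem:freed}, with $d'=d^2$ and $B=V=2\beta/p$, shows that its norm is at most $1/2$ with probability at least $1-\delta$. On that event,
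\begin{equation}\label{inj}
\tfrac12\|\bZ\|_F^2\le\|\cG^\perp\bZ\|_F^2+p^{-1}\|\cG_\Omega\bZ\|_F^2\qquad\text{for all }\bZ\in T.
\end{equation}

\emph{Step 5: uniqueness.}
Assume \eqref{res}--\eqref{inj}. Let $\bs h\ne\bs0$ vanish on $\Omega$, and put $\bH=\cH_{\bw}(\bs h)\ne\bs0$. Since $\cG^\perp\bH=\cG_\Omega\bH=\bs0$, applying \eqref{inj} to $\cP_T\bH$ gives
\[
\tfrac12\|\cP_T\bH\|_F^2\le\|\cG^\perp\cP_{T^\perp}\bH\|_F^2+p^{-1}\|\cG_\Omega\cP_{T^\perp}\bH\|_F^2\le n\|\cP_{T^\perp}\bH\|_*^2 .
\]
In particular, $\cP_{T^\perp}\bH\ne\bs0$. By \eqref{Y}, $\bY$ is orthogonal to $\bH$, so
\[
|\langle\bU\bV^*,\bH\rangle|\le\theta\|\bZ_R\|_F\|\cP_T\bH\|_F+\theta\|\bN\|\,\|\cP_{T^\perp}\bH\|_*\le\tfrac34\|\cP_{T^\perp}\bH\|_* .
\]
The subgradient inequality for the nuclear norm now gives
\[
\|\cH_{\bw}(\bx^\star+\bs h)\|_*-\|\cH_{\bw}(\bx^\star)\|_*\ge\operatorname{Re}\langle\bU\bV^*,\bH\rangle+\|\cP_{T^\perp}\bH\|_*>0 .
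\]
Hence $\bx^\star$ is the unique solution of \eqref{prog}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We have $Cr\log(n/\delta)\le m\le n$. For large $C$, the decoder's choice of $K$ therefore satisfies $C_1r\le2^K\le d$, which is the only property of $K$ we use. Let $\bw$ be the window of Theorem~\ref{thm:window}. Fix a column, and let $\bx^\star$ consist of its first $2d-1$ entries. It suffices to show that the decoder fails on this column with probability at most $\delta$.

\emph{The true signal is a candidate.} The columns of $\bU$, and the conjugates of the columns of $\bV$, lie in the span of the vectors $(w_ue^{j2\pi f_ku})_u$. Proposition~\ref{prop:cert} thus applies with $\beta=C_2r/d$. Let $M_1=\lceil|\bar\Omega|/2\rceil$ and $p=M_1/(nL)\ge m/(2n)$. If the $nL$ entries were sampled independently with probability $p$, then $\bx^\star$ would be the unique solution of \eqref{prog} except with probability $\delta/4$.

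Adding samples preserves uniqueness. Conditioned on its size, the independent sample is uniformly distributed. Its size is at most $M_1$ with probability at least $1/2$, because an integer mean of a binomial law is also a median. For the fitting set, which is uniform of size $M_1$, the failure probability is therefore at most $\delta/2$.

\emph{False candidates of low order are rejected.} Condition on the fitting set and on the at most $4^K\le n^2$ candidates computed from it. Let $\bx\ne\bx^\star$ be a candidate of order at most $r$. Multiplying the two recurrence polynomials shows that $\bx-\bx^\star$ has order at most $2r$. Its recurrence can be run in both directions, so $\bx-\bx^\star$ cannot vanish on $2r$ consecutive entries. It therefore has at least $\lfloor(2d-1)/(2r)\rfloor\ge n/(4r)$ nonzero entries, none of which is in the fitting set.

The checking set is uniform among the remaining entries and has size at least $mL/3$. It misses all these nonzero entries with probability at most
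\[
\Big(1-\frac1{4rL}\Big)^{mL/3}\le e^{-m/(12r)}.
\]
Some false candidate of order at most $r$ thus survives with probability at most $n^2e^{-m/(12r)}\le\delta/2$.

Outside these two events, the decoder selects $\bx^\star$. When $n$ is even, the extended vector and the true column both have order at most $r$. They agree on $n-1\ge2r$ consecutive entries, so they coincide. A union bound over the $L$ columns completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Every column of $\bX^\star$ is $r$-periodic, and the $rL$ values $X^\star_{t,l}$ with $0\le t<r$ are independent nondegenerate Gaussians. Split the entries into $rL$ classes according to $(t\bmod r,\,l)$. If some class is unobserved, the decoder fails almost surely.

Suppose $m\le n/4$. A class of size $a\le\lceil n/r\rceil\le2n/r$ is unobserved with probability
\[
\prod_{i=0}^{a-1}\Big(1-\frac{mL}{nL-i}\Big)\ge\Big(1-\frac{2m}n\Big)^a\ge e^{-8m/r},
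\]
where we used $a-1\le n/2$. The membership indicators of a uniformly random subset of fixed size are negatively associated \cite{JP}. Hence the probability that every class is observed is at most the product of the individual probabilities. It follows that
\[
e^{-2L\delta}\le1-L\delta\le\big(1-e^{-8m/r}\big)^{rL}\le\exp\big(-rLe^{-8m/r}\big),
\]
which gives $m\ge\frac r8\log\frac r{2\delta}$. \hfill$\square$

\end{document}
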